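# The value of feedback in finite horizon risk-sensitive control of infinite-server queues

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a network of $d$ infinite-server queues driven by one common action, with an exponential utility of a cost that is affine in the queue lengths. The horizon is finite, the action space is compact, and the rates and costs per job are continuous, and Lipschitz in time. We ask how much is lost by never observing the queues. In a system of size $n$, the optimal certainty equivalent is shown to be the minimum of a linear function over the smallest convex invariant tube of an ordinary differential equation in dimension $d+1$, up to an error $O(\sqrt n)$. The best open-loop schedule gives the minimum over the reachable set of the same equation. For a risk-averse controller the error term is sharp, and the two minima can differ by order $n$, already for two queues. For a risk-seeking controller the loss is at most logarithmic in $n$, and we find the best constant both for fixed arrival rates and in heavy traffic.

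## 1 Introduction

Finite horizon risk-sensitive continuous-time Markov decision processes were treated in [7] for bounded rates, in [17] for unbounded transition rates, and in [9] for nonnegative costs. Guo, Liu and Zhang [8] allowed both the transition rates and the signed cost rates to be unbounded. Their motivating example is an $M/M/\infty$ queue with an affine cost, in which one service rate is chosen for all the servers. If this rate follows a schedule fixed in advance, then the jobs evolve independently, and the criterion is given by an ordinary differential equation whose size does not depend on the number of jobs. A feedback policy couples the jobs. It is therefore natural to ask what observing the queue is worth, in this example and in networks of such queues.

For the risk-neutral criterion, Gast, Gaujal and Le Boudec [6] showed that schedules are asymptotically optimal for large populations under a central controller. For the exponential criterion, large-system limits have been described through differential games and control problems on the state space, see [1, 5]. To the best of our knowledge, the loss from using a schedule has not been determined for this criterion. It turns out that the conclusion of [6] fails under risk aversion, and holds with a much smaller error under risk seeking.

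In more detail, let $n$ be the initial number of jobs plus the scale of the arrival rates. Let $\gamma\in[-1,1]$ be the risk parameter, and let $\Delta$ be the loss in certainty equivalent from using the best schedule. Under Condition 2.1 below, we prove the following.

- We have $\Delta=U-\widehat U+O(\sqrt n)$. Here $U$ is the minimum of a linear function over a reachable set, and $\widehat U$ is its minimum over the smallest convex invariant tube containing that set. The error term is sharp for each $\gamma\ge0$. An explicit policy that inspects the network $\lceil\sqrt n\rceil$ times is optimal up to $O(\sqrt n)$.
- For $\gamma>0$, we have $U-\widehat U=O(\gamma n)$. This order is attained, over long enough horizons, by two queues sharing one service rate. In the single queue of [8], $\Delta$ is bounded.
- For $\gamma<0$, we have $\Delta\le\frac{d}{2|\gamma|}\log n+O(1/|\gamma|)$. When the arrival rates are fixed, $d$ can be replaced by $d-1$. Both constants are best possible over the class of models considered.

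Several ingredients come from elsewhere. The formula for schedules rests on the classical independence structure of infinite-server networks, see [11]. Representing a value function by a set of vectors recalls [15] and Hopf's formula [2]. Convex invariant tubes are used to enclose reachable sets [16], where their excess is an unwanted "wrapping effect"; here that excess is the value of feedback. Our smoothing is of the type in [10]. The logarithmic bound combines it with the method of mixtures [13] and with the integrals that measure minimax regret in coding [12, 14]. The closest analogue of that bound is the $\varepsilon\log\varepsilon$ rate for vanishing viscosity in [3, 4], where the constant $d/2$ also appears [3]. Those papers concern additive Brownian noise, whereas our jump rates are controlled and may vanish.

Section 2 describes the model. Section 3 introduces the tube and establishes its properties. The main results and the examples are in Section 4, and Section 5 concludes.

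## 2 Model description

**Notation:** We write $|x|$ for the $\ell^1$ norm, $\|x\|$ for the Euclidean norm, and $\mathbb B$ for the closed Euclidean unit ball. The unit vectors of $\mathbb R^d$ are $e_1,\dots,e_d$, and $e_0:=0$. For $\theta=(\theta_0,\dots,\theta_d)\in\mathbb R^{d+1}$, put $\bar\theta:=(\theta_1,\dots,\theta_d)$. Inequalities between vectors are componentwise, and $\mathbf 1:=(1,\dots,1)$. A prime denotes the derivative in time. For $\gamma\ne0$, let
$$
h_\gamma(y):=\frac{e^{\gamma y}-1}{\gamma},\qquad \mathcal E_\gamma[Y]:=\frac1\gamma\log\mathbb E[e^{\gamma Y}],
$$
and let $h_0(y):=y$ and $\mathcal E_0:=\mathbb E$.

The state space is $S=\{0,1,\dots\}^d$, and $i_k$ is the number of jobs at station $k$. The outside of the network is station $0$. A real number $m\ge1$ scales the arrival rates and the operating cost. For every state $i$ we put
$$
i_0:=m,\qquad \langle\theta,i\rangle:=\sum_{k=0}^d\theta_ki_k,\qquad |i|:=\sum_{k=1}^d i_k.
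$$
Under the action $a\in A$ at time $t$, the state jumps from $i$ to $i-e_k+e_l$ at rate $i_k\,r_{kl}(t,a)$, for distinct $k,l\in\{0,\dots,d\}$. This defines the transition rate $q(j|t,i,a)$. The cost rate is $c(t,i,a):=\sum_{k=0}^di_kc_k(t,a)$. The terminal cost is $\langle g,i\rangle$, where $g\in\mathbb R^{d+1}$ and $g_0=0$.

**Condition 2.1.** The action space $A$ is a compact metric space, and $\gamma\in[-1,1]$. The functions $r_{kl}\ge0$ and $c_k$ are continuous on $[0,T]\times A$. There is a constant $L$ that bounds $r_{kl}$, $|c_k|$, $|g_k|$ and the Lipschitz constants of $r_{kl}$ and $c_k$ in $t$.

This condition is in force throughout. The restriction on $\gamma$ can always be met by rescaling the costs. The letter $C$ denotes constants that depend only on $d$, $L$ and $T$, and may change from line to line.

History-dependent policies $\pi(da|\omega,t)$ and the controlled process $\xi_t$ are as in [8]. Put
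$$
Z_t:=\int_0^t\!\int_Ac(s,\xi_s,a)\,\pi(da|\omega,s)\,ds .
$$
For the initial state $i$, let
$$
J(\pi,i):=\mathcal E_\gamma\big[Z_T+\langle g,\xi_T\rangle\big],\qquad J^*(i):=\inf_\pi J(\pi,i).
$$
The controller is risk-averse if $\gamma>0$ and risk-seeking if $\gamma<0$. For $\gamma=1$, $e^{J}$ is the criterion of [8].

A *schedule* is a policy of the form $\pi(da|\omega,t)=\alpha_t(da)$. It may be chosen with knowledge of the initial state. The *value of feedback* and the *size* of the system are
$$
\Delta(i):=\inf_\alpha J(\alpha,i)-J^*(i),\qquad n:=m+|i|.
$$

## 3 Preliminaries

For functions $\varphi$ and $w$ on $[0,T]\times S$, let
$$
\begin{aligned}
\mathcal L^a\varphi(t,i)&:=\gamma c(t,i,a)\varphi(t,i)+\sum_jq(j|t,i,a)\varphi(t,j),\\
\mathcal H^aw(t,i)&:=c(t,i,a)+\sum_{j\ne i}q(j|t,i,a)\,h_\gamma\big(w(t,j)-w(t,i)\big).
\end{aligned}
$$
Then $\mathcal L^ae^{\gamma w}=\gamma e^{\gamma w}\mathcal H^aw$.

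We use the Feynman–Kac formula of [8, Theorem 3.1]. It assumes that there are functions $V,V_1\ge1$ such that $\sum_jq(j|t,i,a)W(j)\le\rho W(i)$ for $W=V$ and $W=V_1^2$ and some constant $\rho$, and such that $V^2/V_1$ is bounded. It also assumes that the total jump rate, $e^{2(1+T)|\gamma c|}$ and $e^{2(1+T)|\gamma\langle g,i\rangle|}$ are bounded by a multiple of $V$. The process is then nonexplosive, and for every policy,
$$
\mathbb E\big[e^{\gamma Z_T}\varphi(T,\xi_T)\big]-\varphi(0,i)=\mathbb E\int_0^Te^{\gamma Z_t}\int_A(\varphi'+\mathcal L^a\varphi)(t,\xi_t)\,\pi(da|\omega,t)\,dt,\tag{3.1}
$$
provided that $\varphi$ is absolutely continuous in $t$ and that $\varphi/V$ and $\varphi'/V_1$ are bounded.

In our model only arrivals increase $|i|$, and their total rate is bounded. Hence $V(i)=e^{\kappa|i|}$ and $V_1=V^2$ are suitable for every large $\kappa$. Thus (3.1) holds whenever $\varphi$ and $\varphi'$ grow at most exponentially in $|i|$. It also holds on subintervals of $[0,T]$.

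**Lemma 3.1.** *Let $w$ be absolutely continuous in $t$, with $w$ and $w'$ growing at most linearly in $|i|$.*

*(a) If $w'+\mathcal H^aw\ge0$ for almost all $t$ and all $(i,a)$, then $\mathcal E_\gamma[Z_T+w(T,\xi_T)]\ge w(0,i)$ under every policy.*

*(b) If a Markov policy satisfies $\int_A(w'+\mathcal H^aw)(t,i)\,\pi(da|t,i)=0$ for almost all $t$ and all $i$, then $\mathcal E_\gamma[Z_T+w(T,\xi_T)]=w(0,i)$ under this policy.*

*Proof.* If $\gamma\neq0$, take $\varphi=e^{\gamma w}$ in (3.1). If $\gamma=0$, take $\varphi=w$ and add $\mathbb E[Z_T]$ to both sides. $\square$

Define a vector field $b$ on $\mathbb R^{d+1}$ by
$$
b_k(t,a,\theta):=c_k(t,a)+\sum_{l\ne k}r_{kl}(t,a)\,h_\gamma\big(\bar\theta\cdot(e_l-e_k)\big),\qquad k=0,\dots,d.
$$
It does not depend on $\theta_0$. A *trajectory* is a solution, run backward in time, of
$$
-\theta'(t)=\int_Ab(t,a,\theta(t))\,\alpha_t(da)\tag{3.2}
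$$
for some schedule $\alpha$. If $k\ge1$ maximizes $|\theta_k|$, then no argument of $h_\gamma$ in $b_k$ has the strict sign of $\theta_k$. So $\max_{k\ge1}|\theta_k|$ grows at rate at most $L$ backward in time, and trajectories exist down to time $0$.

For $w(t,j)=\langle\theta(t),j\rangle$ we have $\mathcal H^aw=\langle b(t,a,\theta(t)),j\rangle$. By Lemma 3.1(b), if $\alpha$ is used on $[s,t]$ from $\xi_s=i$, then each trajectory of $\alpha$ satisfies
$$
\mathcal E_\gamma\big[Z_t-Z_s+\langle\theta(t),\xi_t\rangle\big]=\langle\theta(s),i\rangle.\tag{3.3}
$$
Let $R_t$, the *reachable set*, be the closure of the set of values $\theta(t)$ of the trajectories with $\theta(T)=g$.

A *tube* is a family $(D_t)_{0\le t\le T}$ of closed convex subsets of $\mathbb R^{d+1}$ such that $g\in D_T$, and such that every trajectory with $\theta(t)\in D_t$ has $\theta(s)\in D_s$ for all $s\le t$. An intersection of tubes is a tube. Hence there is a smallest tube, which we denote by $(K_t)$. Clearly $K_T=\{g\}$ and $R_t\subseteq K_t$.

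For a suitable $C$, the boxes
$$
\Big\{\theta:\ \max_{k\ge1}|\theta_k|\le L(1+T-t),\ |\theta_0|\le C(T-t)\Big\}
$$
form a tube. So all the sets $K_t$ lie in one box, on which $b$ is bounded by $C$ and is Lipschitz in $(t,\theta)$ with constant $C$.

For $x\in\mathbb R_+^{d+1}$, put
$$
U(x):=\min_{\theta\in R_0}\theta\cdot x,\qquad \widehat U(x):=\min_{\theta\in K_0}\theta\cdot x.
$$
Both functions are positively homogeneous and Lipschitz with constant $C$. By (3.3),
$$
\inf_\alpha J(\alpha,i)=U(m,i).\tag{3.4}
$$

**Lemma 3.2.** *(a) Let $D_t$, $t\in[s_0,s_1]$, be closed convex sets with $K_{s_1}\subseteq D_{s_1}$. Suppose that a trajectory that is in $K_t\cap D_t$ at a time $t\in[s_0,s_1]$ is in $D_s$ at all times $s\in[s_0,t]$. Then $K_t\subseteq D_t$ on $[s_0,s_1]$.*

*(b) The map $t\mapsto K_t$ is Lipschitz in the Hausdorff distance, with constant $C$.*

*Proof.* (a) Replacing $K_t$ by $K_t\cap D_t$ on $[s_0,s_1]$ gives a tube, and $(K_t)$ is the smallest one.

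(b) Let $s<t$. Part (a) with $D_u=K_t+C(t-u)\mathbb B$ gives $K_s\subseteq K_t+C(t-s)\mathbb B$. Following a trajectory from each point of $K_t$ gives $K_t\subseteq K_s+C(t-s)\mathbb B$. $\square$

The next statement shows that only risk aversion can separate $\widehat U$ from $U$.

**Proposition 3.1.** *(a) $0\le U(x)-\widehat U(x)\le C\gamma^+|x|$, where $\gamma^+:=\max\{\gamma,0\}$.*

*(b) If $R_t+\mathbb R_+^{d+1}$ is convex for every $t$, then $U=\widehat U$.*

*Proof.* We begin with a comparison. Let $\theta$ be a trajectory of $\alpha$, and let $\vartheta$ be an absolutely continuous curve, both lying in the sets $K_s$. Suppose that
$$
-\vartheta'\le\int_Ab(s,a,\vartheta)\,\alpha_s(da)+\delta\mathbf 1
$$
for some $\delta\ge0$, and put $z:=\max_k(\vartheta_k-\theta_k)^+$. Suppose that $z>0$ and that $k$ attains the maximum. If $k\ge1$, then $(\bar\vartheta-\bar\theta)\cdot(e_l-e_k)\le0$ for all $l$, so $b_k(s,a,\vartheta)\le b_k(s,a,\theta)$. If $k=0$, then $b_0(s,a,\vartheta)\le b_0(s,a,\theta)+Cz$. Hence
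$$
-z'\le Cz+\delta\quad\text{almost everywhere.}\tag{3.5}
$$

(a) The first inequality holds because $R_0\subseteq K_0$. For the second, let $\vartheta(t)$ be a convex combination of points of $R_t$. Continue each of these points backward under the same schedule $\alpha$, and let $\vartheta(s)\in\operatorname{conv}R_s$ be the same combination of the resulting trajectories. On bounded sets the second derivative of $h_\gamma$ is at most $C\gamma^+$. So $\vartheta$ satisfies the above hypothesis with $\delta=C\gamma^+$.

Let $\sigma$ solve (3.5) with equality and $\sigma(T)=0$. By Gronwall's inequality, Lemma 3.2(a) applies to
$$
D_t:=\operatorname{conv}R_t+\mathbb R_+^{d+1}-\sigma(t)\mathbf 1 .
$$
Thus $\widehat U(x)\ge U(x)-\sigma(0)|x|$, and $\sigma(0)\le C\gamma^+$.

(b) Use (3.5) with $\vartheta$ a single trajectory and $\delta=0$. Then Lemma 3.2(a) applies to $D_t:=R_t+\mathbb R_+^{d+1}$. $\square$

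The tube can be computed by alternating flows and convex hulls. Fix an integer $P\ge1$, and put $t_p:=pT/P$. Let $\Phi_p^a(\theta)$ be the value at $t_p$ of the trajectory that starts from $\theta$ at $t_{p+1}$ and uses the constant action $a$. Define compact convex sets by
$$
Q_P:=\{g\},\qquad Q_p:=\operatorname{conv}\{\Phi^a_p(\theta):\ \theta\in Q_{p+1},\ a\in A\}.\tag{3.6}
$$

**Proposition 3.2.** *We have $Q_0\subseteq K_0\subseteq Q_0+(C/P)\mathbb B$.*

*Proof.* Backward induction gives $Q_p\subseteq K_{t_p}$. For the other inclusion, put $\delta:=T/P$, and suppose that $K_{t_{p+1}}\subseteq Q_{p+1}+\sigma_{p+1}\mathbb B$. For $t\in[t_p,t_{p+1}]$, let
$$
G:=\operatorname{conv}\{(\theta,b(t_{p+1},a,\theta)):\ \theta\in Q_{p+1},\ a\in A\},\qquad E_t:=\{\theta+(t_{p+1}-t)v:\ (\theta,v)\in G\}.
$$
These sets are compact and convex. Define $\sigma(t)$ by $\sigma(t)+\delta=(\sigma_{p+1}+\delta)e^{M(t_{p+1}-t)}$, where $M$ is a constant to be chosen.

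Let $\vartheta$ be a trajectory of $\alpha$ with $\vartheta(t)\in K_t$ and $\|\vartheta(t)-\theta-(t_{p+1}-t)v\|\le\sigma(t)$ for some $(\theta,v)\in G$. Then $\theta\in Q_{p+1}$, and $\|\vartheta(u)-\theta\|\le\sigma(t)+C\delta$ for $u\in[t_p,t]$. For $s\in[t_p,t]$, the point
$$
\zeta:=\theta+(t_{p+1}-t)v+\int_s^t\!\int_Ab(t_{p+1},a,\theta)\,\alpha_u(da)\,du
$$
belongs to $E_s$, because $G$ is closed and convex. Since $b$ is Lipschitz,
$$
\|\vartheta(s)-\zeta\|\le\sigma(t)+C(t-s)(\sigma(t)+\delta).
$$
If $M$ is this constant $C$, then the right-hand side is at most $\sigma(s)$. Lemma 3.2(a) now gives $K_{t_p}\subseteq E_{t_p}+\sigma(t_p)\mathbb B$.

Moreover, $\|\Phi^a_p(\theta)-\theta-\delta b(t_{p+1},a,\theta)\|\le C\delta^2$, so $E_{t_p}\subseteq Q_p+C\delta^2\mathbb B$. We may therefore take $\sigma_p=e^{M\delta}\sigma_{p+1}+C\delta^2$. Starting from $\sigma_P=0$, we obtain $\sigma_0\le C\delta$. $\square$

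Both lower bounds on $J^*$ in the next section come from one differential inequality. Put
$$
M_1:=dLe^{2L(1+T)+1},\qquad \nu_0:=2e^{M_1T}.
$$
For $\nu\ge\nu_0$, $j\in S$ and $y\in\mathbb R^d$, let
$$
f(t,j,y):=\min_{\theta\in K_t}\Big\{\langle\theta,j\rangle+\frac\nu2\|\bar\theta-y\|^2\Big\},\qquad F(t,j,y):=f(t,j,y)-\varepsilon(t)(m+|j|),
$$
where $\varepsilon(t):=2(e^{M_1(T-t)}-1)/\nu$. Note that $\varepsilon(T)=0$ and $\varepsilon(0)\le\nu_0/\nu$. By Lemma 3.2(b), $F$ is Lipschitz in $t$, with constant $C(m+|j|+\nu+\nu\|y\|)$.

**Proposition 3.3.** *All minimizers $\theta$ in the definition of $f$ have the same $\bar\theta=:\eta(t,j,y)$. The map $y\mapsto\eta(t,j,y)$ is $1$-Lipschitz, and $\nabla_yF=\nu(y-\eta)$. Wherever $F'$ exists and $t\in(0,T)$,*
$$
F'+\mathcal H^aF\ \ge\ \bar b(t,a,\eta)\cdot\nabla_yF\qquad\text{for all }a\in A,\tag{3.7}
$$
*where $\mathcal H^a$ acts on the variable $j$.*

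*Proof.* Fix $t$. Let $\theta$ and $\tilde\theta$ be minimizers for $(j,y)$ and $(\tilde\jmath,\tilde y)$, with last $d$ coordinates $\eta$ and $\tilde\eta$. Since $K_t$ is convex,
$$
m(\tilde\theta_0-\theta_0)+\big(j+\nu(\eta-y)\big)\cdot(\tilde\eta-\eta)\ge0,
$$
and the same holds with the roles exchanged. Adding the two inequalities gives
$$
\|\eta-\tilde\eta\|\le\|y-\tilde y-(j-\tilde\jmath)/\nu\|.\tag{3.8}
$$
This proves the first two assertions. The formula for $\nabla_yF$ follows by differentiating the minimum.

Let $v=e_l-e_k$ be a possible jump from $j$. Take $\tilde\jmath=j+v$ and $\tilde y=y$. Testing each minimum with the other minimizer gives
$$
\tilde\eta\cdot v\le f(t,j+v,y)-f(t,j,y)\le\eta\cdot v.
$$
By (3.8) and $\|v\|^2\le2$, the corresponding increment of $F$ differs from $\eta\cdot v$ by at most $2/\nu+\varepsilon(t)\le1$. Also $|\eta\cdot v|\le2L(1+T)$. By the choice of $M_1$,
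$$
\mathcal H^aF\ge\langle b(t,a,\eta),j\rangle-M_1\big(2/\nu+\varepsilon(t)\big)(m+|j|).\tag{3.9}
$$

Next, follow the constant action $a$ backward from the minimizer $\theta\in K_t$. At time $t-s$ this gives a point $\theta+sb(t,a,\eta)+o(s)$ of $K_{t-s}$. Using this point in the minimum defining $f(t-s,j,y)$, and letting $s\downarrow0$, we get
$$
f'\ge-\langle b(t,a,\eta),j\rangle+\nu(y-\eta)\cdot\bar b(t,a,\eta).
$$
Add this to (3.9), and use $-\varepsilon'=M_1(2/\nu+\varepsilon)$. $\square$

## 4 Optimality results

The recursion (3.6) defines a policy $\pi^P$ that inspects the network only at the times $t_0,\dots,t_{P-1}$. On seeing the state $j$ at time $t_p$, it chooses a pair $(a,\theta)\in A\times Q_{p+1}$ that minimizes $\langle\Phi_p^a(\theta),j\rangle$. It then uses the action $a$ on $(t_p,t_{p+1}]$.

**Theorem 4.1.** *Suppose Condition 2.1 holds. For all $m\ge1$, $i\in S$ and $P\ge1$,*
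$$
\widehat U(m,i)-C\sqrt n\ \le\ J^*(i)\ \le\ \widehat U(m,i),\qquad J(\pi^P,i)\le\widehat U(m,i)+\frac{Cn}{P}.
$$
*In particular, $J(\pi^P,i)\le J^*(i)+C\sqrt n$ if $P\ge\sqrt n$.*

*Proof.* Let $W_p(j):=\min_{\theta\in Q_p}\langle\theta,j\rangle$. Suppose that $\xi_{t_p}=j$, and let $(a,\theta)$ be the pair chosen by $\pi^P$. A linear function has the same minimum over a set and over its convex hull, so $\langle\Phi_p^a(\theta),j\rangle=W_p(j)$. Also $W_{p+1}\le\langle\theta,\cdot\rangle$. By (3.3), conditionally on the history up to $t_p$,
$$
\mathcal E_\gamma\big[Z_{t_{p+1}}-Z_{t_p}+W_{p+1}(\xi_{t_{p+1}})\big]\le\langle\Phi^a_p(\theta),j\rangle=W_p(j).
$$
Successive conditioning gives $J(\pi^P,i)\le W_0(i)$. By Proposition 3.2, $W_0(i)\le\widehat U(m,i)+Cn/P$. Letting $P\to\infty$ gives $J^*(i)\le\widehat U(m,i)$.

For the lower bound, take $y=0$ in (3.7). The right-hand side is then at least $-C\nu$. So
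$$
w(t,j):=F(t,j,0)-C\nu(T-t)-\frac\nu2\|\bar g\|^2
$$
satisfies $w'+\mathcal H^aw\ge0$ and $w(T,j)=\langle g,j\rangle$. By Lemma 3.1(a),
$$
J^*(i)\ge w(0,i)\ge\widehat U(m,i)-\frac{\nu_0n}{\nu}-C\nu.
$$
Take $\nu=\nu_0\sqrt n$. $\square$

**Corollary 4.1.** *Suppose Condition 2.1 holds.*

*(a) We have*
$$
0\le\Delta(i)-\big(U-\widehat U\big)(m,i)\le C\sqrt n,\qquad\text{and hence}\qquad \Delta(i)\le C(\gamma^+n+\sqrt n).
$$

*(b) If $(m,i)=Nx+O(1)$ as $N\to\infty$, with $x\in\mathbb R_+^{d+1}$ fixed, then $\Delta(i)=N\big(U(x)-\widehat U(x)\big)+O(\sqrt N)$. Thus, along each ray, $\Delta$ is either of exact order $N$ or at most of order $\sqrt N$.*

*(c) If $d=1$, then $\Delta(i)\le Cm$.*

*Proof.* Parts (a) and (b) follow from Theorem 4.1, (3.4) and Proposition 3.1(a).

For (c), let $\theta_1^*$ solve $-\theta_1'=\min_ab_1(t,a,\theta_1)$ with $\theta_1^*(T)=g_1$. A measurable choice of minimizers is a schedule, and its trajectory has $\theta_1=\theta_1^*$ and $|\theta_0|\le C$. So $U(m,i)\le\theta_1^*(0)i+Cm$. On the other hand, Lemma 3.1(a) applies to $w(t,j)=\theta^*_1(t)j-Cm(T-t)$ and gives $J^*(i)\ge\theta_1^*(0)i-Cm$. $\square$

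For $\gamma<0$ we can do much better, by integrating (3.7) over $y$ instead of fixing $y$.

**Theorem 4.2.** *Suppose Condition 2.1 holds and $\gamma=-\beta<0$. For all $m\ge1$ and $i\in S$,*
$$
\Delta(i)\le\frac1\beta\Big[(d-1)\log\big(1+\beta\sqrt n\big)+\log\Big(1+\frac{\beta m}{\sqrt n}\Big)+C\Big].\tag{4.1}
$$
*In particular, $\beta\Delta(i)\le\frac d2\log n+C$, and $\beta\Delta(i)\le\frac{d-1}2\log n+C$ if $m\le\sqrt n$.*

*Proof.* If $\beta\sqrt n<1$, then Corollary 4.1(a) gives $\Delta(i)\le C/\beta$. So assume that $\beta\sqrt n\ge1$. Take $\nu:=\nu_0\beta n\ge\nu_0$, and put
$$
\varphi(t,j):=\Big(\frac{\beta\nu}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}e^{\gamma F(t,j,y)}\,dy .
$$
Since $K_T=\{g\}$, we have $\varphi(T,j)=e^{\gamma\langle g,j\rangle}$. The integrand has Gaussian tails in $y$. So $\varphi$ is Lipschitz in $t$, it can be differentiated under the integral for almost all $t$, and $\varphi$ and $\varphi'$ grow at most exponentially in $|j|$.

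Multiplying (3.7) by $\gamma e^{\gamma F}<0$ gives
$$
(e^{\gamma F})'+\mathcal L^ae^{\gamma F}\le\bar b(t,a,\eta)\cdot\nabla_ye^{\gamma F}.
$$
By Proposition 3.3, the field $y\mapsto\bar b(t,a,\eta(t,j,y))$ is bounded and Lipschitz with constant $C$. Its divergence is therefore bounded by $C$, whatever the value of $\nu$. Integration by parts yields $\varphi'+\mathcal L^a\varphi\le C\varphi$ for almost all $t$ and all $(j,a)$.

Apply (3.1) to $e^{C(T-t)}\varphi$. We obtain $e^{-\beta J(\pi,i)}\le e^{CT}\varphi(0,i)$ for every policy. Write $u:=U(m,i)$, which equals $\widehat U(m,i)$ by Proposition 3.1(a). Since $\beta\varepsilon(0)n\le1$,
$$
e^{\beta\Delta(i)}\le CI,\qquad I:=\Big(\frac{\beta\nu}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}e^{-\beta(f(0,i,y)-u)}\,dy.
$$

It remains to estimate $I$. For $\theta\in K_0$ we have $\langle\theta,i\rangle\ge u$. In any orthonormal basis, each coordinate of $\bar\theta$ lies in an interval $H$ of length at most $C$. Moreover,
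$$
\sqrt{\frac{\beta\nu}{2\pi}}\int_{\mathbb R}e^{-\beta\nu\operatorname{dist}(z,H)^2/2}\,dz\le1+C\beta\sqrt n.\tag{4.2}
$$
Hence $I\le(1+C\beta\sqrt n)^d$. This proves (4.1) if $m\ge n/2$.

If $m<n/2$, then $\|i\|\ge n/(2\sqrt d)$. Choose the first basis vector along $i$. Let $M_0$ bound $|\theta_0|$ on $K_0$, and let $H_1$ be the interval with endpoints $(u\pm M_0m)/\|i\|$. If $\theta\in K_0$ and $s$ is the first coordinate of $\bar\theta$, then $\langle\theta,i\rangle=m\theta_0+\|i\|s\ge u$. So $s$ is not to the left of $H_1$, and
$$
\langle\theta,i\rangle-u\ge\|i\|\operatorname{dist}(s,H_1).
$$
Writing $\rho:=\operatorname{dist}(y_1,H_1)$, we have
$$
\|i\|\operatorname{dist}(s,H_1)+\frac\nu2(s-y_1)^2\ge\min\Big\{\frac{\|i\|\rho}2,\ \frac{\nu\rho^2}8\Big\}.
$$
The first coordinate therefore contributes to $I$ a factor of at most
$$
\sqrt{\frac{\beta\nu}{2\pi}}\Big(\frac{2M_0m}{\|i\|}+\frac4{\beta\|i\|}\Big)+2\le C\Big(1+\frac{\beta m}{\sqrt n}\Big).
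$$
Using (4.2) for the other $d-1$ coordinates completes the proof. $\square$

We now return to the queue of [8], and then show that the estimates above are sharp.

**Example 4.1 (one queue).** Let $d=1$, $A=[\underline\mu,\overline\mu]\subset[0,\infty)$ and $\gamma\in(0,1]$. Take
$$
r_{01}=\lambda,\qquad r_{10}=a,\qquad c_0=a,\qquad c_1=C_1>0,\qquad g_1=-C_2\in\mathbb R .
$$
For $m=\gamma=1$ this is [8, Example 3.1]. We claim that $\Delta(i)\le C\min\{m,\sqrt n\}$. By Corollary 4.1, it is enough to check the hypothesis of Proposition 3.1(b).

A schedule enters (3.2) only through its mean $a(t)$. With $z=e^{\gamma\theta_1}$,
$$
-z'=\gamma C_1z+a(1-z),\qquad \theta_0(t)=\int_t^T\Big(a+\frac\lambda\gamma(z-1)\Big)ds.
$$
Let $z_*$ correspond to $a\equiv\underline\mu$. Let $t_*$ be the last time at which $z_*\ge1$, with $t_*:=0$ if there is none. We have
$$
-(z-z_*)'=(\gamma C_1-a)(z-z_*)+(a-\underline\mu)(1-z_*),
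$$
so $z\ge z_*$ on $[t_*,T]$. Hence resetting $a$ to $\underline\mu$ on $[t_*,T]$ increases neither coordinate of $\theta$ at any time. After this change, for $t<t_*$,
$$
z(t)=1+(z_*(t_*)-1)e^{\int_t^{t_*}(\gamma C_1-a)}+\gamma C_1\int_t^{t_*}e^{\int_t^s(\gamma C_1-a)}\,ds .
$$
This is a log-convex function of $a(\cdot)$. So $\theta_0(t)$ and $\theta_1(t)$ are convex in $a(\cdot)$, and $R_t+\mathbb R_+^2$ is convex for every $t$.

**Example 4.2 (two queues: a loss of order $\gamma n$).** Let $d=2$, $m=1$, $\gamma\in(0,1]$ and $A=[\underline\mu,\overline\mu]$ with $0<\underline\mu<\overline\mu$. Take two parallel queues with a common service rate:
$$
r_{0k}=\lambda,\qquad r_{k0}=a\quad(k=1,2),\qquad r_{12}=r_{21}=0,\qquad c_0=a,\qquad c_1=c_2=0,\qquad \bar g=(1,-1).
$$
Put $u:=e^{-\underline\mu T/2}$ and $v:=e^{-\overline\mu T/2}$. Assume that $200v\le1-u$, which holds for all large $T$. We show that there is a probability vector $x\in\mathbb R^2$ such that
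$$
\Delta(\lfloor Nx\rfloor)\ge\frac{u(1-u)(u-v)^2}{200}\,\gamma N-C\qquad\text{for all }N\ge1.\tag{4.3}
$$

Let $\psi_s(y):=\log(1+s(e^y-1))$ for $s\in[0,1]$, so that $\psi_s\circ\psi_{\tilde s}=\psi_{s\tilde s}$. Over an interval on which $e^{-\int a}=s$, equation (3.2) maps $\gamma\theta_k$ to $\psi_s(\gamma\theta_k)$ for $k=1,2$. Put $\Gamma(s):=(\psi_s(\gamma),\psi_s(-\gamma))$. The values of $\gamma\bar\theta$ on $R_0$ are then $\Gamma(s)$, $s\in[v^2,u^2]$.

The first coordinate of $\Gamma$ increases and the second decreases. For both coordinates,
$$
\frac\gamma2\le|\partial_s\Gamma_k|\le2\gamma,\qquad \partial_s^2\Gamma_k=-(\partial_s\Gamma_k)^2 .
$$
Choose $x$ so that $\phi:=x\cdot\Gamma$ takes the same value $\phi_*$ at $v^2$ and $u^2$. Since $-4\gamma^2\le\partial_s^2\phi\le0$,
$$
\gamma U(0,x)=\phi_*,\qquad \phi(uv)\le\phi_*+2\gamma^2uv(u-v)^2 .
$$

By convexity, $K_{T/2}$ contains a point with $\gamma\bar\theta=\frac12(\Gamma(u)+\Gamma(v))$. Continue it to time $0$ with the action $\underline\mu$. On $[-1,1]$ we have $\partial_y^2\psi_u\ge u(1-u)/e$, and $|\Gamma_k(u)-\Gamma_k(v)|\ge\gamma(u-v)/2$. The midpoint inequality for strongly convex functions gives
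$$
\gamma\widehat U(0,x)\le\frac{\phi(u^2)+\phi(uv)}2-\frac{u(1-u)\gamma^2(u-v)^2}{32e}\le\phi_*-\gamma^2u(u-v)^2\Big(\frac{1-u}{32e}-v\Big).
$$
The last bracket is at least $(1-u)/200$. Now (4.3) follows from Corollary 4.1(a) and the Lipschitz continuity of $U$ and $\widehat U$.

Thus feedback has bounded value for each of the two queues alone, by Corollary 4.1(c), but a value proportional to $N$ when they share the service rate.

In the last two examples, $T=2$, $g=0$, and all data not mentioned are zero. We put $\chi_1(t):=6t(1-t)I_{[0,1]}(t)$ and $\chi_2(t):=\chi_1(t-1)$, both of integral one. The data depend on $\gamma$, but $L$ does not.

**Example 4.3 (the error $\sqrt n$ is sharp for $\gamma\ge0$).** Let $d=1$, $A=[-1,1]$ and $i=0$, so that $n=m$. Take
$$
r_{01}=\chi_1e^{-\gamma a},\qquad c_0=\chi_1\big(a-e^{-\gamma a}h_\gamma(a)\big)-\chi_2a,\qquad c_1=\chi_2a .
$$
Then $b_0=\chi_1\big(a+h_\gamma(\theta_1-a)\big)-\chi_2a$ and $b_1=\chi_2a$. Since $h_\gamma(y)\ge y$, the half-planes $\{\theta:\theta_0+\theta_1\int_0^t\chi_1\ge0\}$ form a tube. The action $0$ gives the trajectory $\theta\equiv0$. Hence $U(m,0)=\widehat U(m,0)=0$.

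Let $Y_t$ be a Poisson variable with mean $m\int_t^1\chi_1$, and put
$$
w(t,j):=-\mathbb E|j+Y_t-m|\quad\text{for }t\le1,\qquad w(t,j):=-|j-m|\int_t^2\chi_2\quad\text{for }t\ge1 .
$$
For $t\le1$, the increment $\delta:=w(t,j+1)-w(t,j)$ lies in $A$, and
$$
w'+\mathcal H^aw=m\chi_1\big(h_\gamma(\delta-a)-(\delta-a)\big).
$$
For $t\ge1$, we have $w'+\mathcal H^aw=\chi_2\big(|j-m|+a(j-m)\big)$. In both cases the minimum over $a$ is zero. By Lemma 3.1, $J^*(0)=w(0,0)$. Thus
$$
\Delta(0)=\widehat U(m,0)-J^*(0)=\mathbb E|Y_0-m|\sim\sqrt{2n/\pi}\qquad(n\to\infty).
$$

**Example 4.4 (the bound (4.1) is sharp for $m=n$ and for $m=1$).** Let $\gamma=-\beta<0$. Consider two models, with $A=[-1,1]^{D}$ in each.

(i) Here $D=d$, $i=0$ and $m=N$. Take $r_{0k}=\chi_1$ and $c_k=\chi_2a_k$ for $k\ge1$, and $c_0=-\chi_2\sum_kh_\gamma(a_k)$.

(ii) Here $D=d-1\ge1$, $i=Ne_d$ and $m=1$. Take $r_{dk}=\chi_1$ for $1\le k<d$. Let $p_k>0$ be the probability that a given job is at station $k$ at time $1$. With $a_d:=0$, take $c_k=\chi_2\big(a_k-\gamma^{-1}\log\sum_{l=1}^dp_le^{\gamma a_l}\big)$ for $k\ge1$.

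Let $X$ consist of the first $D$ coordinates of $\xi_1$. Its law is a product of Poisson laws in (i) and multinomial in (ii), whatever the policy. In both models, using the action $a$ on $(1,2]$ costs $a\cdot X-\Lambda(a)$, where $\Lambda(a):=\mathcal E_\gamma[a\cdot X]$. The function $\Lambda$ is concave. By Jensen's inequality, every schedule has $J\ge0$.

Let $\mathbb P_a$ be the probability with density $e^{\gamma(a\cdot X-\Lambda(a))}$. For $a\in A$, the covariance matrix $\Sigma_a$ of $X$ under $\mathbb P_a$ has eigenvalues between $N/C$ and $CN$. The Jacobian of $a\mapsto\mathbb E_aX$ is $\gamma\Sigma_a$, so
$$
\|\mathbb E_aX-\mathbb E_{\tilde a}X\|\ge\beta N\|a-\tilde a\|/C .
$$
By Chebyshev's inequality, a ball $B_a$ of radius $C\sqrt N$ about $\mathbb E_aX$ satisfies $\mathbb P_a(X\in B_a)\ge1/2$. These balls are disjoint as $a$ ranges over a grid $A_0\subset A$ whose mesh is a large multiple of $1/(\beta\sqrt N)$. We can choose this grid with at least $(1+\beta\sqrt N)^D/C$ points.

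Consider a policy that looks at $X$ at time $1$, and uses the action $a\in A_0$ if $X\in B_a$. It satisfies
$$
e^{-\beta J}\ge\sum_{a\in A_0}\mathbb P_a(X\in B_a)\ge\frac{\#A_0}2 .
$$
Therefore $\beta\Delta(i)\ge D\log(1+\beta\sqrt n)-C$. In both models this matches (4.1) up to the additive constant.

## 5 Conclusion

For infinite-server networks with a common action and affine costs, the value of feedback is, up to $O(\sqrt n)$, the excess of the smallest convex invariant tube over the reachable set of (3.2), measured in the direction of the initial state. For a fixed risk parameter, its worst-case order is $n$ under risk aversion, $\sqrt n$ under risk neutrality, and $\log n$ under risk seeking.

The proofs use that the rates and costs are affine in the state, and so they do not cover queues with finitely many servers. Examples 4.3 and 4.4 have time-dependent data, and we have not determined the sharp lower-order terms for time-homogeneous networks. We also leave open whether fewer than $\sqrt n$ inspections always suffice in Theorem 4.1.
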